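# Differential Stability for Arbitrary Convex Control Sets at Non-Ruled Analytic Switching Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider controls with values in an arbitrary closed convex set $U\subset R^N$, whose projection need not be directionally differentiable. For every $U$, the projection in $L^2$ onto the set of admissible controls is conically differentiable at each real-analytic function which maps no open set into a ruled hypersurface. At such a function it is also Newton differentiable, with a norm gap, with respect to increments which are small in $C^1$. The condition is necessary for conical differentiability for all $U$ if $N\le3$, or if the function has rank at most $N-2$. Three optimal control problems with two control components are treated.

## 1. Introduction

The paper concerns the sensitivity of optimal controls under a pointwise constraint $u(\xi)\in U$. Sokołowski [12] writes the optimal control as the projection $u=P_K(F)$ of a switching function $F$ onto the admissible set $K\subset L^2$, and differentiates this relation. His Proposition 2 assumes that the projection onto $U$ is conically differentiable.

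This assumption holds for polyhedra, for sets with $C^2$ boundary and, more generally, for second order regular sets [2]. It fails for some convex sets in $R^3$ [8] and even in $R^2$ [11]. The later theory [3,4], which extends that of Haraux and Mignot [6,9], uses twice epi-differentiability, and this still has to be verified for $U$. Similarly, the standard theorem on Newton differentiability of superposition operators [13] assumes that the finite-dimensional mapping is semismooth. For a general $U$, Mignot's version of Rademacher's theorem [9] gives differentiability for a dense set of data, but does not say for which data.

We ask whether the assumption can be moved from $U$ to $F$: *at which switching functions is $P_K$ conically differentiable for every convex set $U$?*

For analytic $F$ we show that ruled hypersurfaces are the only obstruction (Theorem 1). The converse holds if $N\le3$ or if $F$ has rank at most $N-2$ (Theorem 2). We do not decide the converse for $N\ge4$ and rank $N-1$. For the parabolic problem of [12] this gives an exact differentiability criterion with two controls, and counterexamples with three or more (Theorem 3). For an open, nonempty class of linear regulators with two inputs, the optimal control is conically differentiable at every initial state, for every closed convex $U\ni0$ (Theorem 4).

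Our starting point is the known fact that differentiability of a projection propagates along normal rays, see [5,7,10]. We combine it with an averaging inequality across the rays, and with a contact argument in the spirit of the Monge–Salmon–Cayley theorem on ruled surfaces.

Section 2 deals with the projection. Section 3 treats an abstract optimization problem and the examples. Section 4 concerns stability of the derivative and Newton's method.

## 2. Conical Differentiability of Projection

A Lipschitz mapping between Hilbert spaces is *conically differentiable* at a point if it has a right-derivative there in every direction. The derivative is then Lipschitz and positively homogeneous, and the limit is uniform on compact sets of directions, as required in [12].

**Lemma 1**

*Let $G$ be a Lipschitz, strongly monotone mapping of a Hilbert space into itself, conically differentiable at $x$. Then $G'(x;\cdot)$ is bijective, and its inverse is the conical derivative of $G^{-1}$ at $G(x)$.*

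**Proof:** A Lipschitz, strongly monotone mapping is bijective, and its inverse has the same two properties. This applies to $G$ and to $G'(x;\cdot)$. If $G(x+\tau v)=G(x)+\tau w+o(\tau)$, then $G^{-1}(G(x)+\tau w)=x+\tau v+o(\tau)$. q.e.d.

Let $U\subset R^N$, $N\ge2$, be nonempty, closed and convex, and let $P$ be the projection onto $U$. The function $\rho(x)=|x-Px|$ is convex. Outside $U$ it has the locally Lipschitz gradient
$$\nu(x)=(x-Px)/\rho(x).$$
Both $P$ and $\nu$ are constant on the *normal ray* $\{Px+s\nu(x)\mid s>0\}$.

We denote by $Z$ the set of points outside $U$ at which $P$ is not differentiable. It is a Borel set of measure zero. We denote by $Z_c\subset Z$ the set where $P$ is not conically differentiable. At points of $U$ the conical derivative always exists and is the projection onto the tangent cone [14]. We set
$$M(x)=\begin{cases}I,&x\in U,\\ DP(x),&x\notin U\cup Z,\\ 0,&x\in Z.\end{cases}\tag{2.1}$$
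Since $P$ is a monotone, nonexpansive gradient, $M$ is symmetric and $0\le M\le I$. Outside $U$ we have $M\nu=0$.

For $\theta>0$ let $J_\theta x=Px+\theta(x-Px)$. The next lemma is the known propagation along rays.

**Lemma 2**

*The sets $Z$ and $Z_c$ are unions of normal rays, and*
$$M(J_\theta x)=M(x)\big(\theta I+(1-\theta)M(x)\big)^{-1},\qquad x\notin U.\tag{2.2}$$

**Proof:** Since $P$ and $I-P$ are monotone, $J_\theta$ is strongly monotone with constant $\min\{1,\theta\}$. We have $P\circ J_\theta=P$, hence $P=P\circ J_\theta^{-1}$. By Lemma 1, conical differentiability of $P$ at $x$ implies the same at $J_\theta x$, and linearity of the derivative is preserved. Outside $Z$, (2.2) is the chain rule. On $Z$ both sides vanish. q.e.d.

The propagation of conical differentiability holds in any Hilbert space, with the same proof.

### Mappings Transversal to the Normal Rays

Let $\Omega\subset R^d$ be bounded, open and connected. We set
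$$H=L^2(\Omega;R^N),\qquad K=\{v\in H\mid v(\xi)\in U\ \text{a.e. in }\Omega\}.$$
For $F\in C^1(\Omega;R^N)$ we define the *tangency set*
$$E=\{\xi\in\Omega\mid F(\xi)\notin U,\ \ \operatorname{range}DF(\xi)+R\,\nu(F(\xi))\ne R^N\}.\tag{2.3}$$

**Lemma 3**

*Let $\operatorname{range}DF(\xi_0)+R\nu_0=R^N$ for a unit vector $\nu_0$. There exist $\varepsilon,C>0$ such that the following holds for every sufficiently small cube $V$ centred at $\xi_0$. If $\tilde F\in C^1(V;R^N)$, $|D\tilde F-DF|\le\varepsilon$ on $V$, and*
$$A=\{\xi\in V\mid \tilde F(\xi)\notin U,\ |\nu(\tilde F(\xi))-\nu_0|\le\varepsilon\},$$
*then for every Borel function $f\ge0$*
$$\int_A\int_0^\infty f\big(\tilde F(\xi)+s\nu(\tilde F(\xi))\big)\,ds\,d\xi\le C\int_{R^N}f(x)\,dx.\tag{2.4}$$

**Proof:** Some $N-1$ partial derivatives of $F$ at $\xi_0$, together with $\nu_0$, form an invertible matrix $\Lambda$. By Fubini's theorem we may freeze the other coordinates and assume $d=N-1$. We take $V$ so small that $|DF-DF(\xi_0)|\le\varepsilon$ on $V$.

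Let $\xi,\xi'\in A$ and $0<s\le s'$. We write $x=\tilde F(\xi)$, $x'=\tilde F(\xi')$ and
$$y=x+s\nu(x),\qquad y'=x'+s'\nu(x'),\qquad x''=x'+(s'-s)\nu(x').$$
Then $y-y'=x-x''+s(\nu(x)-\nu(x''))$. Monotonicity of $\nu=\nabla\rho$ gives $|y-y'|\ge|x-x''|$.

Furthermore $x-x''=\tilde\Lambda(\xi-\xi',s-s')$, where $\tilde\Lambda$ is formed by the mean of $D\tilde F$ over $[\xi,\xi']$ and by $\nu(x')$. Since $|\tilde\Lambda-\Lambda|\le3\varepsilon$, for small $\varepsilon$ we obtain
$$|y-y'|\ge c\,|(\xi,s)-(\xi',s')|,$$
where $c>0$ depends only on $\Lambda$. Thus $(\xi,s)\mapsto y$ has a Lipschitz inverse on its image. The preimage of a Borel set $X$ therefore has measure at most $c^{-N}|X|$, which gives (2.4). q.e.d.

**Proposition 1**

*(i) If $F\in C^1(\Omega;R^N)$, then $F^{-1}(Z)\setminus E$ has measure zero.*

*(ii) If $F\in H$ and $F^{-1}(Z_c)$ has measure zero, then $P_K$ is conically differentiable at $F$, with derivative $Q(h)(\xi)=P'(F(\xi);h(\xi))$.*

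**Proof:** Let $F(\xi_0)\notin U$ and $\xi_0\notin E$. We apply Lemma 3 with $\nu_0=\nu(F(\xi_0))$, $\tilde F=F$ and $f=1_Z$, taking $V$ so small that $A=V$. The right side of (2.4) vanishes. By Lemma 2 the inner integral is infinite whenever $F(\xi)\in Z$. Countably many such cubes cover the set in question, which proves (i).

Part (ii) follows by dominated convergence, as in [12, Proposition 2]. q.e.d.

### Non-Ruled Mappings

The set $E$ depends on $U$. We now show that tangency on a set of positive measure forces contact of higher order, which can be excluded without reference to $U$.

**Proposition 2**

*Let $\Sigma=\{g=0\}$ be a hypersurface, where $g\in C^k$, $k\ge1$, and $\nabla g\ne0$. Let $\Sigma_U$ be the set of $x\in\Sigma\setminus U$ at which $\nu(x)$ is tangent to $\Sigma$. Then, almost everywhere on $\Sigma_U$ for the surface measure,*
$$\frac{d^j}{ds^j}\,g(x+s\nu(x))\Big|_{s=0}=0,\qquad j=1,\dots,k.\tag{2.5}$$

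**Proof:** For all $x\notin U$ in the domain of $g$, denote the left side of (2.5) by $g_j(x)$. By definition $g_1=0$ on $\Sigma_U$.

Suppose that $j<k$ and $g_j=0$ a.e. on $\Sigma_U$. The function $g_j$ is locally Lipschitz. Hence at a density point $x\in\Sigma_U$ we have $g_j(x')=o(|x'-x|)$ for $x'\in\Sigma$. The point $x+s\nu(x)$ lies within distance $o(s)$ of $\Sigma$, so $g_j(x+s\nu(x))=o(s)$.

On the other hand $\nu$ is constant on the normal ray. The derivative of $s\mapsto g_j(x+s\nu(x))$ at $0$ is therefore $g_{j+1}(x)$, and so $g_{j+1}(x)=0$. q.e.d.

For instance, a planar $C^2$ curve with nonzero curvature meets $Z$ in a set of length zero, whatever $U$ is.

**Definition 1**

An analytic hypersurface is *ruled* if it has a regular analytic parametrization
$$(\sigma,t)\mapsto c(\sigma)+t\,e(\sigma)\tag{2.6}$$
on an open subset of $R^{N-2}\times R$. An analytic mapping $F:\Omega\to R^N$ is *ruled* if it maps some nonempty open set into a ruled hypersurface.

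The *rank* $r$ of an analytic $F$ is the maximal rank of $DF$. It is attained on an open set of full measure. If $r=N$, then $F$ is not ruled. For $N=2$, $F$ is ruled exactly when $F(\Omega)$ lies on a straight line.

If $r\le N-2$, then $F$ is ruled. Indeed, it maps an open set into an analytic manifold of dimension $N-2$. The cone over this manifold, with vertex outside its affine tangent space, is locally a ruled hypersurface.

**Theorem 1**

*Let $F\in H$ be analytic in $\Omega$ and not ruled. Then for every nonempty closed convex $U\subset R^N$ the sets $E$ and $F^{-1}(Z)$ have measure zero, and $P_K$ is conically differentiable at $F$.*

**Proof:** By Proposition 1 it suffices to show that $|E|=0$. This is clear if $r=N$, so let $r=N-1$.

Near almost every point, $F$ is a submersion onto a small analytic hypersurface $\Sigma\subset\{g=0\}$. We may assume that $g$ is analytic on the $2\delta$-neighbourhood of $\Sigma$ for some $\delta>0$. Preimages of null sets under submersions are null, so it suffices to show that $\Sigma_U$ is null. Consider
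$$\mathcal A=\Big\{(x,e)\in\Sigma\times S^{N-1}\ \Big|\ \int_{-\delta}^{\delta}g(x+se)^2ds=0\Big\}.$$
By Proposition 2 and analyticity, $(x,\nu(x))\in\mathcal A$ for almost all $x\in\Sigma_U$. As the zero set of an analytic function, $\mathcal A$ is a countable union of analytic manifolds [1].

Suppose that $\Sigma_U$ is not null. By Sard's theorem, the projection of one of these manifolds to $\Sigma$ is a submersion at some point. Hence there is an analytic field $e(x)$ on an open piece of $\Sigma$ with $(x,e(x))\in\mathcal A$. This field is tangent to $\Sigma$.

Let $c(\sigma)$ parametrize an analytic submanifold of $\Sigma$ of dimension $N-2$ transversal to $e$. For small $t$, the mapping $c(\sigma)+t\,e(c(\sigma))$ is a regular parametrization of an open piece of $\Sigma$. Thus $F$ is ruled, a contradiction. q.e.d.

### Ruled Mappings

As in [8,11], we produce nondifferentiability by making the curvature oscillate between scales. Here it has to be done along a prescribed family of rays.

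Let $a_k=2^{-k^2}$ and $\tau_k=(a_ka_{k+1})^{1/2}$. Let $\chi\in C^{1,1}(R)$ vanish on $(-\infty,0]$, with $\chi''$ equal to the indicator function of the union of the intervals $(a_{k+1},a_k)$, $k$ even. Then $\chi$ is convex and nondecreasing, and locally uniformly in $s$
$$\chi'(\tau_ks)/\tau_k\to\iota\,s^+,\tag{2.7}$$
where $\iota=1$ along even $k$ and $\iota=0$ along odd $k$.

**Lemma 4**

*Let $\phi,\omega$ be smooth functions with linearly independent gradients on a closed ball $B$. Assume that $\phi$ and $\Phi=\phi+\chi\circ\omega$ are convex on $B$. Set*
$$U=\{v\in B\mid\Phi(v)\le0\},$$
$$X=\{v+\lambda\nabla\phi(v)\mid v\in\operatorname{int}B,\ \phi(v)=\omega(v)=0,\ \lambda>0\}.$$
*There is a continuous, nowhere vanishing vector field $m$ on $X$ with the following property. If $x\in X$ and $m(x)\cdot h>0$, then $(P(x+\tau_kh)-Px)/\tau_k$ converges to different limits along even and odd $k$.*

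**Proof:** Let $x=v+\lambda\nabla\phi(v)\in X$. Since $\nabla\Phi(v)=\nabla\phi(v)$, we have $Px=v$. For small $\tau$ the point $v_\tau=P(x+\tau h)$ satisfies
$$x+\tau h=v_\tau+\lambda_\tau\nabla\Phi(v_\tau),\qquad\Phi(v_\tau)=0,$$
with $v_\tau-v=O(\tau)$ and $\lambda_\tau-\lambda=O(\tau)$. By (2.7), every limit point $q$ of the quotients along $k$ of fixed parity satisfies
$$q+\lambda D^2\phi\,q+\iota\lambda(\nabla\omega\cdot q)^+\nabla\omega-h\in R\,\nabla\phi,\qquad\nabla\phi\cdot q=0,\tag{2.8}$$
where the derivatives are taken at $v$. This is the optimality condition of a strictly convex problem on $\nabla\phi^\perp$. It has a unique solution $q^\iota$, so both subsequences converge.

We have $q^0=M_0h$, where the symmetric matrix $M_0$ has kernel $R\nabla\phi$ and depends continuously on $x$. Set $m=M_0\nabla\omega\ne0$. If $m\cdot h=\nabla\omega\cdot q^0>0$ and $q^1=q^0$, then (2.8) gives $\nabla\omega\in R\nabla\phi$, which is false. q.e.d.

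**Theorem 2**

*Let $F\in H$ be analytic. Assume that $F$ has rank at most $N-2$, or that $N\le3$ and $F$ is ruled. Then there is a compact convex $U$ for which $P_K$ is not conically differentiable at $F$.*

**Proof:** It suffices to find data as in Lemma 4 such that $F$ maps a nonempty open set into $X$. Indeed, take $\xi_0$ in this set and the constant direction $h=m(F(\xi_0))$. Near $\xi_0$, two sequences of difference quotients have different pointwise limits, so the quotients do not converge in $H$.

In each case below, $B$ is a small ball centred at a point $v_0$ with $\phi(v_0)=\omega(v_0)=0$. If $D^2\phi(v_0)$ is positive definite, then $\Phi$ is convex on such a ball, because
$$D^2(\chi\circ\omega)\ge\chi'(\omega)D^2\omega\quad\text{a.e.},\qquad\chi'(0)=0.$$

*Cones.* Suppose that $F$ maps an open set into a smooth piece of a cone with vertex $a$, and takes there a value $x_0\ne a$. Set $v_0=(a+x_0)/2$ and $\phi(v)=|v-a|^2-|v_0-a|^2$. Let $\omega$ be a defining function of the cone near $v_0$. Then $X$ contains the points of the cone near $x_0$. This covers rank at most $N-2$, lines in $R^2$ and planes in $R^3$.

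It remains to consider $N=3$ and rank 2. On some open set, $F$ is then a submersion onto a surface (2.6), and we may assume $|e|=1$. It suffices to place an open piece of this surface in $X$.

*Cylinders.* Suppose that $e$ is constant and the surface is not planar. Its cross-section has nonzero curvature at some point $x_0$. Near the ruling through $x_0$ the cylinder is therefore $\{\omega=0\}$, where $\omega$ is smooth, convex, constant in the direction $e$, and $\nabla\omega\ne0$. Set $v_0=x_0-e$ and $\phi(v)=(v-v_0)\cdot e$. Then $\Phi$ is convex, since $\chi$ is convex and nondecreasing, and $X$ contains the surface near $x_0$.

*Other ruled surfaces.* Suppose that $e'(\sigma_0)\ne0$. Adding a suitable multiple $t(\sigma)e(\sigma)$ to $c$, we arrange that $c'\cdot e=0$. At $\sigma_0$ the function $(c'+te')\cdot e'$ is not constant in $t$, so it is nonzero at some point $x_0$ of the surface. Replacing $e$ by $-e$ if necessary, and shifting $c$ by a constant multiple of $e$, we obtain
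$$c'(\sigma_0)\cdot e'(\sigma_0)>0,\qquad x_0=c(\sigma_0)+\varepsilon e(\sigma_0),\quad\varepsilon>0.$$
Let $b(\sigma)$ be a smooth unit field orthogonal to $c'$ and $e$. Near $v_0=c(\sigma_0)$ we introduce coordinates $(\sigma,t,\omega)$ by
$$v=c(\sigma)+te(\sigma)+\omega b(\sigma),$$
and set $\phi=t+\mu(t^2+\omega^2)$. On the curve $c$ we have $\nabla\phi=e$, $\nabla\omega=b$ and
$$D^2\phi=D^2t+2\mu(ee^T+bb^T),\qquad D^2t[c',c']=-e\cdot c''=e'\cdot c'>0.$$
Hence $D^2\phi(v_0)$ is positive definite for large $\mu$. The set $X$ contains the surface near $x_0$. q.e.d.

## 3. An Abstract Optimization Problem

We consider the optimality condition
$$u_\tau=P_K(\mathcal F_\tau(u_\tau)),\qquad\tau\in[0,\delta),\tag{3.1}$$
with $\mathcal F_\tau:H\to H$. For the problem of [12, Section 3] one has $\mathcal F_\tau(v)=z_\tau-\alpha^{-1}L_\tau^*DI_\tau(L_\tau v)$. We call $F=\mathcal F_0(u_0)$ the switching function, and assume:

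**(H1)** The mappings $I-\mathcal F_\tau$ are Lipschitz and strongly monotone, uniformly in $\tau$.

**(H2)** There are $\eta\in H$ and a self-adjoint $S\in L(H;H)$ such that, for all $q\in H$,
$$\mathcal F_\tau(u_0+\tau q)=F+\tau(\eta-Sq)+o(\tau).$$

The following reduction is known in substance [3,4].

**Proposition 3**

*Assume (H1), (H2) and $|F^{-1}(Z_c)|=0$. Then $u_\tau=u_0+\tau q+o(\tau)$ in $H$, where $q$ is the unique solution of*
$$q=Q(\eta-Sq).\tag{3.2}$$

**Proof:** For any $\theta>0$, $u_\tau$ is the fixed point of
$$C_\tau(v)=P_K\big(v+\theta(\mathcal F_\tau(v)-v)\big).$$
For small $\theta$ these mappings are contractions with a common constant $k<1$. By Proposition 1 and Lemma 2, $P_K$ is conically differentiable at $u_0+\theta(F-u_0)$. Hence the limit of $(C_\tau(u_0+\tau q)-u_0)/\tau$ exists for every $q$, and is a contraction as a function of $q$. For its fixed point,
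$$(1-k)\|u_\tau-u_0-\tau q\|\le\|C_\tau(u_0+\tau q)-u_0-\tau q\|=o(\tau).$$
Differentiating (3.1) gives (3.2). Since $Q$ is firmly nonexpansive, the difference $w$ of two solutions satisfies $(w+Sw,w)\le0$. By (H1) and (H2), $I+S$ is coercive, so $w=0$. q.e.d.

**Remark 1**

If $|F^{-1}(Z)|=0$, then $q$ is the unique minimizer of
$$\tfrac12(v+Sv,v)_H-(\eta,v)_H+\tfrac12\int_\Omega\kappa(\xi,v(\xi))\,d\xi,\tag{3.3}$$
where, with $M^+$ denoting the pseudo-inverse,
$$\kappa(\xi,v)=\begin{cases}M(F(\xi))^+v\cdot v-|v|^2,&F(\xi)\notin U,\ v\in\operatorname{range}M(F(\xi)),\\0,&F(\xi)\in U,\ v\text{ tangent to }U\text{ at }F(\xi),\\+\infty&\text{otherwise.}\end{cases}$$
Indeed, $Q(h)(\xi)$ minimizes $|v-h(\xi)|^2+\kappa(\xi,v)$, so (3.2) is the optimality condition for (3.3). For an ellipsoid, $M^+$ is the tangential part of the matrix $A$ of [12, Example 4].

### Example 1

We take the parabolic problem of [12, Example 5], with an arbitrary $U$ in place of the ellipsoid. Let $\mathcal O$ be a bounded smooth domain, $Y=L^2(\mathcal O)$ and $\Omega=(0,T)$. Let $\psi_1,\dots,\psi_N\in Y$ be linearly independent.

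*State equation:*
$$\partial_ty-\Delta y=\sum_iu_i(t)\psi_i,\qquad y|_{\partial\mathcal O}=0,\quad y(0)=0.$$

*Cost functional:*
$$\tfrac12\|y(T)-z\|_Y^2+\tfrac\alpha2\|u\|_H^2,\qquad\alpha>0,\quad u\in K.$$

Write $Lu=y(T)$. The optimal control is $u=P_K(F)$, where
$$F=\alpha^{-1}L^*p,\qquad(L^*p)_i(t)=(e^{(T-t)\Delta}p,\psi_i)_Y,$$
and $p=z-Lu$ solves
$$G(p):=p+LP_K(\alpha^{-1}L^*p)=z.\tag{3.4}$$
The mapping $G$ is Lipschitz and strongly monotone.

**Theorem 3**

*(i) Let $N=2$ and let the functions $F_1,F_2$ be linearly independent. Then, whatever the closed convex set $U$, the optimal control is right-differentiable under all perturbations of $z,\psi_1,\psi_2$ which are right-differentiable in $Y$. Its right-derivative minimizes (3.3).*

*(ii) Let $N=2$. The mapping $z\mapsto u$ fails to be conically differentiable at $z$ if and only if there is a normal ray contained in $Z_c$ which meets the curve $F((0,T))$ and whose line contains the whole curve. Such a line passes through the origin.*

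*(iii) Let $N\ge3$. For every $p\in Y$ there is a compact convex $U$ such that $z\mapsto u$ is not conically differentiable at $z=G(p)$.*

**Proof:** The function $F$ extends analytically to $(-\infty,T)$ and tends to $0$ as $t\to-\infty$. Any line containing the curve therefore contains the origin. Thus, for $N=2$, $F$ is ruled exactly when $F_1,F_2$ are linearly dependent. Hypotheses (H1), (H2) hold for $\mathcal F_\tau(v)=\alpha^{-1}L_\tau^*(z_\tau-L_\tau v)$, since $L_\tau$ is right-differentiable in norm. Part (i) follows from Theorem 1 and Proposition 3.

Let $N=2$ and suppose that conical differentiability fails. Then $|F^{-1}(Z_c)|>0$ by Proposition 3, and the curve lies on a line by Theorem 1. If $F$ is constant, the normal ray through its value is as required. Otherwise $F'$ has isolated zeros, and Proposition 1 gives a time $t$ with $F(t)\in Z_c$ and $0\ne F'(t)\in R\nu(F(t))$. The normal ray through $F(t)$ is then as required.

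For the remaining assertions we use two observations.

(a) If $z\mapsto u$ is conically differentiable at $z$, then $P_K$ is right-differentiable at $F$ in every direction $h\in\operatorname{range}L^*$. Indeed, $G^{-1}(z)=z-Lu(z)$ is then conically differentiable, and its derivative is onto by Lemma 1. For each $p'$ there is thus a $z'$ with $G^{-1}(z+\tau z')=p+\tau p'+o(\tau)$, whence
$$P_K(F+\tau\alpha^{-1}L^*p')=u(z+\tau z')+o(\tau).$$

(b) For each $t\in(0,T)$, the mapping $p'\mapsto(L^*p')(t)$ is onto $R^N$, because $e^{(T-t)\Delta}$ is injective.

Suppose now that a ray as in (ii) exists. Write $q_\tau(x,h)=(P(x+\tau h)-Px)/\tau$, which is nonexpansive in $h$. The identity $P\circ J_\theta=P$ gives
$$q_\tau\big(J_\theta x,\ \theta h+(1-\theta)q_\tau(x,h)\big)=q_\tau(x,h).$$
Since $|h-q_\tau(x,h)|\le|h|$, it follows that
$$|q_\tau(J_\theta x,h)-q_\tau(x,h)|\le|1-\theta|\,|h|.$$
Hence, for $h\in\operatorname{range}L^*$, the functions $t\mapsto q_\tau(F(t),h(t))$ are equicontinuous on the nonempty open set where $F(t)$ lies on the ray. If $z\mapsto u$ were conically differentiable, they would converge in $L^2$ by (a), and therefore at every point of this set. By (b), $P$ would be conically differentiable at $F(t)$, a contradiction. This proves (ii).

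If $N\ge3$, then $F$ has rank at most $1\le N-2$. We take $U$ from the proof of Theorem 2, so that $F(t)\in X$ near some $t_0$. By (b) there is an $h\in\operatorname{range}L^*$ with $m(F(t))\cdot h(t)>0$ near $t_0$. Lemma 4 and (a) give (iii). q.e.d.

**Remark 2**

Suppose that the Dirichlet eigenvalues are simple, with eigenfunctions $f_k$, and that the vectors $((\psi_1,f_k),(\psi_2,f_k))$ are pairwise linearly independent. Expansion in eigenfunctions shows that $F_1,F_2$ are dependent only if $p\in Rf_k$ for some $k$. Part (i) then applies to every target outside the countably many Lipschitz curves $G(Rf_k)$.

In the next two examples $F$ need not be analytic. We use instead the following rule.

**Lemma 5**

*Let $N=2$, $F\in C^1$ and $u=P\circ F$. On $\{F\notin U\}$ let $n$ be the vector $\nu\circ F$ turned through a right angle. Then at every point of $E$*
$$n\cdot\partial_iF=0,\qquad\partial_iu=0,\qquad\partial_in=0,\qquad i=1,\dots,d.$$
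*If $w$ is locally Lipschitz and $n\cdot w=0$ a.e. on $E$, then $n\cdot\partial_iw=0$ a.e. on $E$.*

**Proof:** For $\xi\in E$ the range of $DF(\xi)$ lies in $R\nu$. Thus $F(\xi')$ is within $o(|\xi'-\xi|)$ of the normal ray through $F(\xi)$, on which the locally Lipschitz mappings $P$ and $\nu$ are constant. The last assertion follows because the gradient of a locally Lipschitz function vanishes a.e. on its zero set. q.e.d.

### Example 2

We consider a linear regulator with two inputs.

*State equation:*
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in R^m,\qquad u(t)\in U\subset R^2.$$

*Cost functional:*
$$\tfrac12\int_0^T(Wx\cdot x+\alpha|u|^2)\,dt+\tfrac12W_Tx(T)\cdot x(T),$$
where $W,W_T$ are symmetric positive semidefinite and $\alpha>0$. Set
$$\mathcal H=\begin{pmatrix}A&0\\-W&-A^T\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}0&B^T\end{pmatrix}.$$
Let $\mathcal N$ be the set of unit vectors $\nu\in R^2$ such that $\mathcal Bw\in\mathbb C\nu$ for some complex eigenvector $w$ of $\mathcal H$.

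**Theorem 4**

*Let $U\subset R^2$ be closed and convex with $0\in U$. If $Z_c$ contains no normal ray with direction in $\mathcal N$, then $x_0\mapsto u\in H$ is conically differentiable at every $x_0$. In particular, if $\mathcal N=\emptyset$, this holds for every such $U$.*

**Proof:** The switching function is $F=-\alpha^{-1}B^Tp$, where $\dot p=-Wx-A^Tp$. Thus $F\in C^1$ and $u$ is Lipschitz. The function $\zeta=(\dot x,\dot p)$ is Lipschitz and satisfies
$$\dot\zeta=\mathcal H\zeta+(B\dot u,0),\qquad\alpha\dot F=-\mathcal B\zeta.$$
By Lemma 5 and induction, $n\cdot\mathcal B\mathcal H^j\zeta=0$ for all $j\ge0$, a.e. on $E$. Fix a time in $E$ at which these identities hold. We show that $\nu=\nu(F)\in\mathcal N$.

If $\zeta\ne0$, the complex span of the vectors $\mathcal H^j\zeta$ contains an eigenvector $w$. Then $n\cdot\mathcal Bw=0$, that is, $\mathcal Bw\in\mathbb C\nu$.

If $\zeta=0$, then $Ax+Bu=0$ and $Wx+A^Tp=0$. Since $0\in U$,
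$$\alpha|u|^2\le\alpha F\cdot u=p\cdot Ax=-Wx\cdot x\le0.$$
Hence $u=0$, and $w=(x,p)$ satisfies $\mathcal Hw=0$. The vector $\mathcal Bw=-\alpha F$ is a nonzero multiple of $\nu$.

Thus $F\notin Z_c$ a.e. on $E$. Propositions 1 and 3 complete the proof. q.e.d.

If the eigenvalues of $\mathcal H$ are simple and $\mathcal B$ annihilates no eigenvector, then $\mathcal N$ has at most $4m$ elements. By compactness, $\mathcal N=\emptyset$ is an open condition on $(A,B,W)$.

This condition holds for the system $\dot x=(a+ib)x+u$ in $\mathbb C=R^2$, with $b\ne0$ and $W=I$. For this system $\mathcal Bw$ is a nonzero multiple of $(1,i)$ or $(1,-i)$ for every eigenvector $w$.

### Example 3

Let $U\subset R^2$ be compact and convex, and let $d$ be arbitrary. We minimize $\frac12\|y-y_d\|_H^2+\frac\alpha2\|u\|_H^2$ over $u\in K$, where $-\Delta y=u$ and $y\in H_0^1(\Omega;R^2)$. Assume that $y_d\in H$ is analytic and that the values of $\Delta y_d$ do not lie on a line. Then the optimal control is conically differentiable at $y_d$ as a function of the target in $H$.

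Indeed, $\alpha\Delta F=y-y_d$. Since $u$ is bounded, interior regularity gives in turn $y\in C^1$, $F\in C^2$, $u$ locally Lipschitz and $y\in C^2$. Repeated use of Lemma 5 yields, a.e. on $E$,
$$n\cdot(y-y_d)=0,\qquad n\cdot(u+\Delta y_d)=0,\qquad n\cdot\partial^\gamma\Delta y_d=0\quad(|\gamma|\ge1).$$
If the last identities held at a point $\xi_0$, the analytic function $n(\xi_0)\cdot\Delta y_d$ would be constant. Hence $|E|=0$, and Propositions 1 and 3 apply.

## 4. Stability of the Derivative

In general the matrix $M$ of (2.1) is only a bounded measurable function of $x$. Nevertheless it is a Newton derivative of $P_K$, because (2.4) is uniform under perturbations which are small in $C^1$.

**Theorem 5**

*Let $U$ be closed and convex and $F\in H\cap C^1(\Omega;R^N)$. Assume that $|E|=0$ and that $\operatorname{rank}DF\ge N-1$ a.e. on $F^{-1}(\partial U)$. Both assumptions hold for every $U$ if $F$ is analytic and not ruled.*

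*Let $2<\beta\le\infty$, and let $h_j\in L^\beta\cap C^1$ tend to $0$ in $C^1$ on compact subsets of $\Omega$. Then*
$$\|P_K(F+h_j)-P_K(F)-M(F+h_j)h_j\|_H=o(\|h_j\|_{L^\beta}).\tag{4.1}$$

**Proof:** The assertion on analytic $F$ follows from Theorem 1 and from the fact that a non-ruled mapping has rank at least $N-1$.

Write $F_j=F+h_j$ and
$$|P(F_j)-P(F)-M(F_j)h_j|=\epsilon_j|h_j|,$$
with $\epsilon_j=0$ where $h_j=0$. Then $0\le\epsilon_j\le2$. By Hölder's inequality it suffices to show that $\epsilon_j\to0$ in measure. This is clear on $\{F\in\operatorname{int}U\}$. On each of the two remaining sets it suffices to argue near almost every point.

*The set $\{F\notin U\}$.* Let $\xi_0\notin E$ belong to this set. Take a small cube $V$ centred at $\xi_0$ on which $\rho(F)$ is bounded below and on which (2.4) holds with $A=V$, for $F$ and for all $F_j$ with $j$ large. On $V\times(0,1)$ set
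$$\Psi_j(\xi,s)=F_j(\xi)+s\nu(F_j(\xi)),$$
and define $\Psi$ in the same way from $F$. These mappings take values in a fixed ball, and $\Psi_j\to\Psi$ uniformly.

We approximate $M$ in $L^1$ of this ball by continuous functions. By (2.4) the error remains small after composition with $\Psi_j$ or $\Psi$, uniformly in $j$. Hence $M\circ\Psi_j\to M\circ\Psi$ in $L^1(V\times(0,1))$.

Now $F_j=J_{\theta_j}\Psi_j$, where $\theta_j=\rho(F_j)/(\rho(F_j)+s)$ converges uniformly and is bounded away from zero. By (2.2),
$$M(F_j)\to M(F)\quad\text{in measure on }V.\tag{4.2}$$
By Proposition 1, $P$ is differentiable at $F(\xi)$ for almost all $\xi\in V$. Together with (4.2) this gives $\epsilon_j\to0$ in measure on $V$.

*The set $\{F\in\partial U\}$.* For $x\notin U$ put
$$\gamma(x)=\operatorname{tr}\big(I-\nu\nu^T-M(x)\big).$$
The matrix is positive semidefinite, so $\gamma$ bounds its norm. By (2.2), $\gamma$ is nondecreasing along each normal ray. Differentiating $x-Px=\rho\nu$ gives $\gamma=\rho\,\Delta\rho$ a.e. outside $U$. Since $\rho$ is convex on $R^N$, the function $\Delta\rho\ge0$ is integrable on bounded subsets of $R^N\setminus U$.

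Let $F(\xi)\in\partial U$. If $F_j(\xi)\in U$, then $\epsilon_j(\xi)=0$. Otherwise, with $\nu_j=\nu(F_j)$,
$$P(F_j)-F-M(F_j)h_j=\big(I-\nu_j\nu_j^T-M(F_j)\big)h_j+\big(\nu_j\cdot(P(F_j)-F)\big)\nu_j.$$
For every $\bar\nu$ in the normal cone $N_U(F)$ we have
$$0\le\nu_j\cdot(P(F_j)-F)\le(\nu_j-\bar\nu)\cdot(P(F_j)-F)\le|\nu_j-\bar\nu|\,|h_j|.$$
Therefore
$$\epsilon_j\le\gamma(F_j)+\operatorname{dist}(\nu_j,N_U(F)).\tag{4.3}$$
The last term tends to zero pointwise, since the normal cone has a closed graph.

To treat the first term, let $\xi_0$ be a density point of $\{F\in\partial U\}$ with $\operatorname{rank}DF(\xi_0)\ge N-1$. Each $\bar\nu\in N_U(F(\xi_0))$ satisfies $\bar\nu\cdot(F(\xi)-F(\xi_0))\le0$ on a set of density one, so it is orthogonal to the range of $DF(\xi_0)$. The normal cone is nontrivial. Hence this range is a hyperplane $\nu_0^\perp$, with $|\nu_0|=1$, and $\nu(x)$ is close to $\nu_0$ or $-\nu_0$ for all $x\notin U$ near $F(\xi_0)$.

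We apply Lemma 3 with $\nu_0$ and with $-\nu_0$. For a small cube $V$ and large $j$, inequality (2.4) holds for $F_j$ on the set
$$A_j=\{\xi\in V\mid F(\xi)\in\partial U,\ F_j(\xi)\notin U\}.$$
Let $t_j=\sup_V|h_j|$, which we may assume positive. On $A_j$ we have $\rho(F_j)\le t_j$. Hence, for a fixed large ball $B$,
$$t_j\int_{A_j}\gamma(F_j)\,d\xi\le\int_{A_j}\int_0^{t_j}\gamma(F_j+s\nu_j)\,ds\,d\xi\le2Ct_j\int_{B\cap\{0<\rho\le2t_j\}}\Delta\rho\,dx.$$
The last integral tends to zero. By (4.3), $\epsilon_j\to0$ in measure on $V\cap\{F\in\partial U\}$. q.e.d.

**Remark 3**

Theorem 5 does not come from semismoothness of $P$ almost everywhere. Let $U\subset R^2$ be a convex body whose corners are dense in $\partial U$. Since $P$ maps each level curve $\{\rho=s\}$, $s>0$, onto $\partial U$, the derivative $DP(x)$ exists and is nonzero on a set of positive measure outside $U$.

Any such $x$ is a limit of points $x_j$ on the same level curve which lie in the open normal wedges at the corners. There $M(x_j)=0$, whereas $|Px_j-Px|\ge c|x_j-x|$ for large $j$. Thus $P$ is not semismooth at $x$.

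### Example 4

We return to Example 1 under the assumptions of Theorem 3 (i). Newton's method for (3.4) reads
$$p_{k+1}=p_k-G_k^{-1}(G(p_k)-z),\qquad G_k=I+\alpha^{-1}L\,M(\alpha^{-1}L^*p_k)\,L^*.$$
Since $M\ge0$, we have $\|G_k^{-1}\|\le1$. With $h_k=\alpha^{-1}L^*(p_k-p)$,
$$p_{k+1}-p=-G_k^{-1}L\big(P_K(F+h_k)-P_K(F)-M(F+h_k)h_k\big).$$
The operator $L^*$ is bounded from $Y$ into $L^\infty(0,T;R^2)$, and into $C^1([0,T'];R^2)$ for every $T'<T$. Theorem 5 therefore gives $\|p_{k+1}-p\|_Y=o(\|p_k-p\|_Y)$ as $p_k\to p$. Thus, for every closed convex $U\subset R^2$, the method converges locally superlinearly whenever $F_1,F_2$ are linearly independent at the solution.

## References

[1] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHES 67 (1988), 5–42.

[2] J.F. Bonnans, R. Cominetti, A. Shapiro, Sensitivity analysis of optimization problems under second order regular constraints, Math. Oper. Res. 23 (1998), 806–831.

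[3] C. Christof, G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, Appl. Math. Optim. 81 (2020), 23–62.

[4] C.N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc. 334 (1992), 281–301.

[5] S. Fitzpatrick, R.R. Phelps, Differentiability of the metric projection in Hilbert space, Trans. Amer. Math. Soc. 270 (1982), 483–501.

[6] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977), 615–631.

[7] S. Kolasiński, M. Santilli, Regularity of the distance function from arbitrary closed sets, Math. Ann. 386 (2023).

[8] J.B. Kruskal, Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, Proc. Amer. Math. Soc. 23 (1969), 697–703.

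[9] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, J. Functional Analysis 22 (1976), 130–185.

[10] D. Noll, Directional differentiability of the metric projection in Hilbert space, Pacific J. Math. 170 (1995), 567–592.

[11] A. Shapiro, Directionally nondifferentiable metric projection, J. Optim. Theory Appl. 81 (1994), 203–204.

[12] J. Sokołowski, Differential stability of solutions to constrained optimization problems, INRIA, Rapport de Recherche No. 312, 1984.

[13] M. Ulbrich, Semismooth Newton methods for operator equations in function spaces, SIAM J. Optim. 13 (2003), 805–841.

[14] E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237–424.
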